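# A Short Proof of the Weak Equivalence of Sliced Gaussian Mixture Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixture Wasserstein (MW) distance compares Gaussian mixture models (GMMs) by transporting their components. Piening and Beinert introduced three sliced variants and proved that these have the same convergent sequences as MW, provided that the number of components is bounded and all parameters lie in a compact set. We give a short, elementary proof of this theorem. It consists of one inequality between pairs of Gaussians, summed against the optimal plan of a one-dimensional slice. The proof needs neither restriction, so it also confirms their conjecture that the equivalence holds for all finite GMMs.

## 1 Introduction

The mixture Wasserstein (MW) distance (Chen et al., 2018; Delon & Desolneux, 2020) is a standard way to compare Gaussian mixture models (GMMs). Since it is expensive to evaluate, Piening & Beinert (2025) proposed the mixture sliced (MSW), the sliced mixture (SMW), and the double-sliced mixture Wasserstein (DSMW) distance. Their main theoretical result, Theorem 3.4 of that paper, justifies these substitutes. On GMMs with at most $K$ components and parameters in a compact set $P$, the four distances are *weakly equivalent*, i.e., they have the same convergent sequences and limits. The difficulty is to pass from the smallest distance, DSMW, to the largest, MW. We do this in a single estimate, which exploits that the limit has finitely many components.

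### 1.1 Related Work

**Sliced Distances between Mixtures** The original proof has two stages. It passes from DSMW to SMW by the Hölder estimate of Bonnotte (2013). It then passes from SMW to MW by extracting subsequences along which almost all slices, all weights, and all components converge, and by determining the limits of the optimal plans. Piening & Beinert (2026, Prop. B.5) adapt this argument to empirical measures over empirical measures, again with a compact domain and fixed numbers of atoms. We know of no other proof in the literature. A related slicing of GMMs is due to Nguyen & Mueller (2024), and Fraiman et al. (2024) study which projections determine a GMM.

**Slicing Discrete Measures** For linear projections in Euclidean space, Doss et al. (2023, Lem. 3.1) bound the Wasserstein distance between finitely supported measures by its max-sliced version. Park & Slepčev (2023) and Niles-Weed & Shkrob (2026) compare the sliced and unsliced distances when one measure is discrete and the other can be transported to its nearest atoms. Our function $g$ below follows this nearest-atom viewpoint, but our projections are nonlinear and we assume nothing about the transport. Reusing the plan of a slice for the unsliced problem is also an established idea (Mahey et al., 2023; Liu et al., 2024). Finally, bounding a function by $\epsilon$ plus a multiple of a non-negative test function is the classical device behind the theorem of Korovkin (1953).

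### 1.2 Contribution

- We prove the weak equivalence of DSMW, SMW, MSW, and MW directly from the definitions; see Theorem 3.1. The proof uses no subsequences, no limits of transport plans, and no reverse comparison between sliced and unsliced Wasserstein distances. It does not even use that the sliced distances are metrics.

- The same proof covers unbounded parameters and unbounded component numbers. This settles the conjecture stated before Theorem 3.4 in (Piening & Beinert, 2025).

- For unbounded component numbers, we show that the equivalence is not uniform, even if the parameters are bounded; see Proposition 3.3.

### 1.3 Outline

Section 2 recalls the definitions. Section 3.1 contains the proof, and Section 3.2 contains the independent example on uniformity. Section 4 concludes.

## 2 Preliminaries

### 2.1 Wasserstein and Sliced Wasserstein Distance

For probability measures $\mu_0,\mu_1$ on $\mathbb{R}^d$ with finite second moments, $\mathrm{W}_2^2(\mu_0,\mu_1)$ is the infimum of $\mathbb{E}\|X_0-X_1\|^2$ over all couplings $X_0\sim\mu_0$, $X_1\sim\mu_1$. With $\pi_\theta(x) \coloneqq \theta\cdot x$, the *sliced Wasserstein distance* is given by

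$$\mathrm{SW}_2^2(\mu_0,\mu_1)\coloneqq\int_{\mathbb{S}^{d-1}}\mathrm{W}_2^2(\pi_{\theta,\sharp}\,\mu_0,\pi_{\theta,\sharp}\,\mu_1)\,\mathrm{d}\theta .$$

All spheres carry the uniform probability measure. Another normalization would only change the distances by constant factors. Since $\pi_\theta$ is 1-Lipschitz, $\mathrm{SW}_2\le \mathrm{W}_2$.

Let $\mathrm{S}_d^+$ be the cone of symmetric positive semi-definite matrices. We parametrize a Gaussian by its mean and the square root of its covariance:

$$\mathcal{N}_z\coloneqq\mathcal{N}(m,A^2),\qquad z=(m,A)\in Z\coloneqq\mathbb{R}^d\times \mathrm{S}_d^+,\qquad \|z\|^2\coloneqq\|m\|^2+\mathrm{tr}(A^2).$$

Thus $Z$ is a closed subset of a Euclidean space. Realizing all Gaussians as $m+AX$ with the same standard normal vector $X$ gives

$$\mathrm{W}_2(\mathcal{N}_z,\mathcal{N}_y)\le\|z-y\|. \tag{1}$$

The mean and standard deviation of $\pi_{\theta,\sharp}\,\mathcal{N}_z$ form the point $T_\theta(z)\coloneqq(\theta\cdot m,\|A\theta\|)\in\mathbb{R}^2$. The classical formula for Gaussians on the line states that

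$$\mathrm{W}_2(\pi_{\theta,\sharp}\,\mathcal{N}_z,\pi_{\theta,\sharp}\,\mathcal{N}_y)=\|T_\theta(z)-T_\theta(y)\|. \tag{2}$$

### 2.2 Distances Between Gaussian Mixtures

Let $\mathrm{GMM}_d(\infty)$ be the set of all finite Gaussian mixtures on $\mathbb{R}^d$. Consider

$$\tilde\mu=\sum_{j=1}^{J}\tilde\omega^j\,\mathcal{N}_{\tilde z^j}\quad\text{and}\quad\mu=\sum_{k=1}^{K}\omega^k\,\mathcal{N}_{z^k} \tag{3}$$

with probability vectors $\tilde\omega$ and $\omega$. Zero weights, repeated components, and singular covariances are allowed. Let $\Gamma$ be the set of non-negative $J\times K$ matrices with row sums $\tilde\omega$ and column sums $\omega$, and put $\nu_\theta(\mu)\coloneqq\sum_k\omega^k\delta_{T_\theta(z^k)}$. The four distances are

$$\begin{aligned}
\mathrm{MW}^2(\tilde\mu,\mu)&\coloneqq\min_{\gamma\in\Gamma}\sum_{j,k}\gamma_{j,k}\,\mathrm{W}_2^2(\mathcal{N}_{\tilde z^j},\mathcal{N}_{z^k}),\\
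\mathrm{MSW}^2(\tilde\mu,\mu)&\coloneqq\min_{\gamma\in\Gamma}\sum_{j,k}\gamma_{j,k}\,\mathrm{SW}_2^2(\mathcal{N}_{\tilde z^j},\mathcal{N}_{z^k}),\\
\mathrm{SMW}^2(\tilde\mu,\mu)&\coloneqq\int_{\mathbb{S}^{d-1}}\mathrm{W}_2^2(\nu_\theta(\tilde\mu),\nu_\theta(\mu))\,\mathrm{d}\theta,\\
\mathrm{DSMW}^2(\tilde\mu,\mu)&\coloneqq\int_{\mathbb{S}^{d-1}}\mathrm{SW}_2^2(\nu_\theta(\tilde\mu),\nu_\theta(\mu))\,\mathrm{d}\theta .
\end{aligned}$$

As Piening & Beinert (2025) observed, they are ordered:

$$\mathrm{DSMW}\le\mathrm{SMW}\le\mathrm{MSW}\le\mathrm{MW}. \tag{4}$$

Indeed, the outer inequalities follow from $\mathrm{SW}_2\le\mathrm{W}_2$. By (2), the middle one says that an integral of minima is at most the minimum of the integrals.

We combine the two slicings in DSMW into the projection

$$p_v(z)\coloneqq\psi\cdot T_\theta(z),\qquad v=(\theta,\psi)\in D\coloneqq\mathbb{S}^{d-1}\times\mathbb{S}^1,$$

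which is jointly continuous in $v$ and $z$. The definition of DSMW then becomes

$$\mathrm{DSMW}^2(\tilde\mu,\mu)=\int_D w(v)\,\mathrm{d}v,\qquad w(v)\coloneqq\min_{\gamma\in\Gamma}\sum_{j,k}\gamma_{j,k}\,|p_v(\tilde z^j)-p_v(z^k)|^2. \tag{5}$$

The Cauchy–Schwarz inequality and the identities $\int\theta\theta^\top\mathrm{d}\theta=\boldsymbol{I}_d/d$ and $\int\psi\psi^\top\mathrm{d}\psi=\boldsymbol{I}_2/2$ give

$$|p_v(z)|\le\|z\|\quad\text{and}\quad\int_D |p_v(z)|^2\,\mathrm{d}v=\frac{\|z\|^2}{2d}. \tag{6}$$

## 3 Equivalence of the Sliced Distances

### 3.1 Weak Equivalence

The following theorem contains (Piening & Beinert, 2025, Thm 3.4), which is the case where all mixtures have at most $K$ components with parameters in a fixed compact set.

**Theorem 3.1.** *For every $\mu\in\mathrm{GMM}_d(\infty)$ and $\epsilon>0$, there exists $C_{\mu,\epsilon}>0$ such that*

$$\mathrm{MW}^2(\tilde\mu,\mu)\le\epsilon+C_{\mu,\epsilon}\,\mathrm{DSMW}^2(\tilde\mu,\mu)\qquad\forall\tilde\mu\in\mathrm{GMM}_d(\infty). \tag{7}$$

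*Consequently, every sequence $(\mu_n)_{n\in\mathbb{N}}\subset\mathrm{GMM}_d(\infty)$ satisfies*

$$\mathrm{DSMW}(\mu_n,\mu)\to0\;\Leftrightarrow\;\mathrm{SMW}(\mu_n,\mu)\to0\;\Leftrightarrow\;\mathrm{MSW}(\mu_n,\mu)\to0\;\Leftrightarrow\;\mathrm{MW}(\mu_n,\mu)\to0 .$$

We first check that finitely many Gaussians can be told apart by one projection. This is a variant of (Piening & Beinert, 2025, Lem. 3.5), where we need a single good direction rather than almost all.

**Lemma 3.2.** *For every finite $F\subset Z$, there exists $v\in D$ such that $p_v$ is injective on $F$.*

*Proof.* For distinct $(m,A),(m',A')\in F$, the polynomial

$$\theta\mapsto\big(\theta\cdot(m-m')\big)^2+\big(\theta^\top(A^2-A'^2)\,\theta\big)^2$$

is non-zero, because positive semi-definite square roots are unique. The product of these finitely many polynomials is therefore non-zero at some $\theta\neq0$. After normalizing $\theta$, the points $T_\theta(z)\in\mathbb{R}^2$, $z\in F$, are distinct. Choose $\psi\in\mathbb{S}^1$ orthogonal to none of their pairwise differences. □

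*Proof of Theorem 3.1.* Write $\mu$ as in (3), and let $F\coloneqq\{z^1,\dots,z^K\}$ and $R\coloneqq\max_{y\in F}\|y\|$. By Lemma 3.2 and continuity, there is a closed ball $V\subset D$ of measure $|V|>0$ such that $p_v$ is injective on $F$ for all $v\in V$. Define the continuous function

$$g(z)\coloneqq\int_D\min_{y\in F}|p_v(z)-p_v(y)|^2\,\mathrm{d}v,\qquad z\in Z.$$

For $z\notin F$, Lemma 3.2 applied to $F\cup\{z\}$ shows that the continuous integrand is positive somewhere, so $g(z)>0$. Moreover, (6) and the triangle inequality in $L^2(D)$ give $\sqrt{g(z)}\ge\|z\|/\sqrt{2d}-R$.

We claim that, for some $C>0$,

$$\|z-y\|^2\le\epsilon+C\,\big(g(z)+|p_v(z)-p_v(y)|^2\big)\qquad\forall (z,y,v)\in Z\times F\times V. \tag{8}$$

Only the closed set of triples with $\|z-y\|^2\ge\epsilon$ matters. On this set, the bracket is positive: its first term is positive if $z\notin F$, and its second term is positive if $z\in F$. Hence the quotient of $\|z-y\|^2$ by the bracket is continuous there. It is bounded for large $\|z\|$ by the growth of $g$, and the remaining triples form a compact set. This proves (8).

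Now let $\tilde\mu$ be as in (3). In any slice, moving each atom to its nearest target costs no more than a transport plan does, so

$$\sum_j\tilde\omega^j\min_{y\in F}|p_v(\tilde z^j)-p_v(y)|^2\le w(v)\qquad\forall v\in D.$$

Integrating over $D$ yields $\sum_j\tilde\omega^j g(\tilde z^j)\le\mathrm{DSMW}^2(\tilde\mu,\mu)$. For $v\in V$, let $\gamma\in\Gamma$ attain $w(v)$. Using (1) and summing (8) against $\gamma$, we obtain

$$\mathrm{MW}^2(\tilde\mu,\mu)\le\sum_{j,k}\gamma_{j,k}\,\|\tilde z^j-z^k\|^2\le\epsilon+C\,\mathrm{DSMW}^2(\tilde\mu,\mu)+C\,w(v).$$

By (5), averaging over $v\in V$ gives (7) with $C_{\mu,\epsilon}=C\,(1+1/|V|)$.

If $\mathrm{DSMW}(\mu_n,\mu)\to0$, then (7) shows $\limsup_n\mathrm{MW}^2(\mu_n,\mu)\le\epsilon$ for every $\epsilon>0$, so $\mathrm{MW}(\mu_n,\mu)\to0$. Together with (4), this gives all the equivalences. □

### 3.2 Failure of Uniform Equivalence

The constant in (7) depends on $\mu$. The following example, which is not needed for Theorem 3.1, shows that this is unavoidable.

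**Proposition 3.3.** *For $d\ge2$ and $n\in\mathbb{N}$, there are mixtures $\mu_n,\tilde\mu_n$ of $n$ centered Gaussians, all with covariances of operator norm at most one, such that*

$$\mathrm{DSMW}(\tilde\mu_n,\mu_n)\le\mathrm{SMW}(\tilde\mu_n,\mu_n)\le\frac{\pi}{n}\quad\text{and}\quad\mathrm{MW}^2(\tilde\mu_n,\mu_n)\ge\frac12 .$$

*Proof.* Let $\alpha_j\coloneqq2\pi j/n$, $e_j\coloneqq(\cos\alpha_j,\sin\alpha_j,0,\dots,0)^\top$, and $E\coloneqq\mathrm{diag}(1,1,0,\dots,0)$. Set

$$\mu_n\coloneqq\frac1n\sum_{j=1}^n\mathcal{N}(0,e_je_j^\top),\qquad\tilde\mu_n\coloneqq\frac1n\sum_{j=1}^n\mathcal{N}\big(0,\cos^2(\alpha_j)\,E\big).$$

For $\theta\in\mathbb{S}^{d-1}$, write $(\theta_1,\theta_2)=r(\cos t,\sin t)$ with $0\le r\le1$. The projected components have standard deviations $r|\cos(\alpha_j-t)|$ and $r|\cos\alpha_j|$, respectively. Choose $\ell\in\mathbb{Z}$ with $|t-\alpha_\ell|\le\pi/n$, and match component $j+\ell$ (modulo $n$) of $\mu_n$ with component $j$ of $\tilde\mu_n$. Matched standard deviations differ by at most $\pi/n$, which proves the first assertion.

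For the second, we use the closed form (see Delon & Desolneux, 2020)

$$\mathrm{W}_2^2\big(\mathcal{N}(0,A^2),\mathcal{N}(0,B^2)\big)=\mathrm{tr}\big(A^2+B^2-2(AB^2A)^{1/2}\big),\qquad A,B\in\mathrm{S}_d^+.$$

For $A=e_je_j^\top$ and $B=sE$ with $s\ge0$, it equals $1+2s^2-2s\ge\frac12$. Hence every entry of the MW cost matrix is at least $\frac12$. □

For fixed $K$ and compact $P$, one could also argue that a continuous bijection from a compact space onto a Hausdorff space is a homeomorphism. That route first requires the MW-compactness of the set of mixtures, as well as the triangle inequality and definiteness of DSMW. It yields uniform equivalence, so by Proposition 3.3 it cannot carry over unchanged to unbounded $K$.

## 4 Conclusion

The weak equivalence of MW and its three sliced variants follows from the pointwise inequality (8), and it holds for all finite Gaussian mixtures. The average over all slices forces the components towards those of the limit, and one separating slice supplies the transport plan. The proof of (7) uses Gaussianity only through (1), (6), Lemma 3.2, and the continuity of the projections. It therefore applies to any family of mixtures with a closed finite-dimensional parameter set for which these properties hold.
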